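# Multimodal density estimation in higher dimensions: Bronshtein's entropy bound without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A qualitative model for a density $f$ on $\mathbf R^d$, $d\ge2$, can be specified by requiring its contour clusters $\{f\ge\lambda\}$ to lie in a class of sets. We introduce an affine invariant class $\mathbb T_k$ for multimodal densities. It consists of the pointwise limits of smooth bodies on whose boundary, in almost every affine section, almost every linear function has at most $2k$ critical points. The class $\mathbb T_1$ is that of the convex sets. We prove that, in the unit cube, the metric entropy with inclusion of $\mathbb T_k$ has exact order $k^{(d+1)/2}\varepsilon^{-(d-1)/2}$ for small $\varepsilon$. The upper bound also holds for smooth bodies under a single integral bound on the curvature.

We then consider densities on the cube that are bounded by a known $M\ge2$ and have clusters in $\mathbb T_k$, with $k$ known and $\bar n=n/k^{(d+1)/2}\ge1$. The minimax $L_1$-risk has order $\bar n^{-2/(d+5)}$. Polonik's silhouette estimator, with levels cut off at $M$, attains the minimax $L_2$-rate for $d\ne3$, and does so up to a logarithm for $d=3$.

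## 1. Introduction

We consider the estimation of a density $f$ whose contour clusters $\Gamma(\lambda)=\{f\ge\lambda\}$ lie in a given class $\mathbb C$. Polonik [18] estimated each cluster by the excess mass method of Hartigan [16] and Müller and Sawitzki [17], and integrated over $\lambda$. The resulting estimator, later called the silhouette [19], needs no bandwidth. Its rate is controlled by the metric entropy with inclusion of $\mathbb C$.

On the line, unions of $k$ intervals give a model for multimodality. In higher dimensions, convex sets give a model for unimodality, and their entropy has order $\varepsilon^{-(d-1)/2}$ (Dudley [10], Bronshtein [4]). Polonik pointed out that there is no evident class for multimodality in higher dimensions. He suggested sets built from finitely many convex sets by set-theoretic operations. For $d\ge3$, however, this excludes every smooth density with a nondegenerate saddle point (Proposition 2.2). One could instead ask that each cluster meet each line in at most $k$ intervals. For large $k$ this gives hardly more than bounded variation does (Theorem 3.4).

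We propose to count turning points of the contours, that is, critical points of linear functions on their affine sections. The resulting class $\mathbb T_k$ reduces to unions of $k$ intervals for $d=1$ and to convex sets for $k=1$. For suitable $k$ it contains the clusters of all normal mixtures with a given number of components. It involves no length scale, and it allows corners, necks, holes and arbitrarily thin layers.

The main result, Theorem 3.1, says that $\mathbb T_k$ has the same entropy exponent as the convex sets. There is no logarithmic loss, and the dependence on $k$ is exact. The upper bound also holds for all smooth bodies with
$$K(C):=\int_{\partial C}\prod_{i=1}^{d-1}(1+|\kappa_i|)\le k,\tag{1.1}$$
where the $\kappa_i$ are the principal curvatures. For bounded densities on a cube we deduce minimax rates, jointly in $n$ and $k$.

To our knowledge, the exponent $(d-1)/2$ for entropy with inclusion was previously available for sets built from convex sets and under pointwise regularity conditions, such as bounded second derivatives [10]. See Cockreham and Gao [7] for the entropy of sets of positive reach, and Cuevas, Fraiman and Pateiro-López [8] for excess mass under rolling conditions. Optimal rates for a single smooth or convex cluster are due to Tsybakov [20], and Brunel [5] surveys the convex case. Han [14] showed that empirical risk minimization over sets can be optimal even when the entropy integral diverges. Theorem 3.2 is another instance of that phenomenon.

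The proof of Theorem 3.1 borrows several classical ideas. Chern and Lashof [6] related total curvature to critical points of linear functions. Charging grid cubes to coordinate sections goes back to Vitushkin (see [12]), whose method bounds the number of cubes that a boundary meets. That a small Gauss image forces flatness is the idea of Aleksandrov's maximum principle. Coding each approximation relative to the previous one comes from Birman and Solomyak [3]. The new step is Lemma 5.2. It uses Morse theory to show that each connected piece of the boundary in a cube is nearly flat if few directions are critical for it, however close the other pieces are.

Section 2 defines the model and the estimators. Section 3 states the results, Section 4 contains concluding remarks, and Section 5 gives the proofs.

## 2. The model and the density estimators

Unless stated otherwise, $d\ge2$. Let $\Omega=[-\frac12,\frac12]^d$. We write $|A|$ for Lebesgue measure and $\sigma$ for the uniform distribution on the unit sphere. The letters $c,c'$ denote positive constants that may change from line to line. They depend only on $d$ and, in statistical statements, on the bound $M$ below.

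*The classes $\mathbb T_k$:*

A *smooth body* is a compact $d$-dimensional $C^\infty$-submanifold with boundary $C\subset\mathbf R^d$. It may be empty or disconnected. Put $S=\partial C$.

If a flat $E$ of dimension $j\in\{1,\dots,d\}$ is transversal to $S$, then $S\cap E$ is a compact manifold of dimension $j-1$. For $u\in\mathbf R^d$, a *turning point* of $(E,u)$ is a critical point of $x\mapsto u\cdot x$ on $S\cap E$. For $j=1$, every point of $S\cap E$ is a turning point.

Let $\mu_j$ be the invariant measure on $j$-flats $E=y+V$: the subspace $V$ is uniformly distributed, and $y\in V^\perp$ carries Lebesgue measure. By Sard's theorem, for $\mu_j\otimes\sigma$-almost every $(E,u)$ the flat is transversal and the turning points are nondegenerate, hence finite in number.

**Definition 2.1:** *A smooth body has at most $k$ turns if, for every $j$, almost every $(E,u)$ has at most $2k$ turning points. A set $C\subset\mathbf R^d$ belongs to $\mathbb T_k$ if, for every finite $X\subset\mathbf R^d$, some such body $C'$ satisfies $C'\cap X=C\cap X$.*

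Thus $\mathbb T_k$ is a closure in the topology of pointwise convergence of indicator functions, and it is compact in that topology.

**Proposition 2.2:**

(a) *$\mathbb T_k$ is affine invariant and contains every smooth body bounded by at most $k$ disjoint convex hypersurfaces. The class $\mathbb T_1$ consists of the convex sets. For $d=1$, $\mathbb T_k$ consists of the unions of at most $k$ intervals.*

(b) *For all $d,q$ there is a $k$ such that $\mathbb T_k$ contains all contour clusters of all mixtures of $q$ normal densities on $\mathbf R^d$.*

(c) *Let $d\ge3$. A $C^2$-density with a nondegenerate saddle point has a contour cluster that cannot be obtained from convex sets by finitely many operations $\cap,\cup,{}^c$.*

Fix $M\ge2$. Let $F_{\mathbb C}$ be the set of Borel densities $f\le M$ on $\Omega$ for which every $\Gamma(\lambda)$, $\lambda>0$, has the form $C\cap\Omega$ with $C\in\mathbb C$.

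*The silhouette:*

Let $F_n$ be the empirical distribution of $n$ independent observations from the distribution $F$ with density $f$. Put $H_{n,\lambda}(A)=F_n(A)-\lambda|A|$. Let $\Gamma_n(\lambda)$ maximize $H_{n,\lambda}$ over $\{C\cap\Omega:C\in\mathbb T_k\}$. We show in Section 5 that these sets are Lebesgue measurable and that maximizers exist. As in [18, Proposition 2.2], we choose the maximizers piecewise constant in $\lambda$. The silhouette with levels cut off at $M$ is
$$f_n(x)=\int_0^M\mathbb 1_{\Gamma_n(\lambda)}(x)\,d\lambda.\tag{2.1}$$

*The bracket silhouette:*

A *bracket* $b=(L,U)$ is a pair of Borel sets $L\subset U\subset\Omega$. Its width is $|U\setminus L|$, and it contains $C$ if $L\subset C\cap\Omega\subset U$. Let $N_I(\varepsilon,\mathbb C)$ be the least number of brackets of width at most $\varepsilon$ needed to cover $\mathbb C$. Its logarithm is the *metric entropy with inclusion*.

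Fix such a minimal cover. We compare two of its brackets only where they definitely disagree:
$$T_\lambda(b,b')=H_{n,\lambda}(L'\setminus U)-H_{n,\lambda}(L\setminus U').$$
Let $(\hat L_\lambda,\hat U_\lambda)$ be the first bracket $b$, in a fixed order, that minimizes $\max_{b'}T_\lambda(b,b')$. Define
$$f_{n,\varepsilon}(x)=\int_0^M\mathbb 1_{\hat L_\lambda}(x)\,d\lambda.\tag{2.2}$$
If $L=U$ for all brackets, this is excess mass maximization again. Selection by pairwise comparisons follows Le Cam and Birgé [2].

## 3. Asymptotic results

**Theorem 3.1 (Entropy):** *For all $k\ge1$ and $0<\varepsilon\le1$,*
$$\log N_I(\varepsilon,\mathbb T_k)\le c\,k^{(d+1)/2}\varepsilon^{-(d-1)/2}.\tag{3.1}$$
*The same bound holds for the class of smooth bodies satisfying (1.1). For $\mathbb T_k$, the reverse inequality holds with a constant $c'$, for all $k\geq 1$ and $\varepsilon\le\varepsilon_0(d)$.*

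*Rates of convergence:*

Let $R_{n,p}(\mathbb C)=\inf_{\hat f}\sup_{f\in F_{\mathbb C}}E\|\hat f-f\|_p^p$, where the infimum is over all estimators. Write $E^*$ for outer expectation, and put
$$\bar n=n/k^{(d+1)/2}.$$

**Theorem 3.2:** *Let $\bar n\ge1$, and put*
$$\rho_n=\begin{cases}\bar n^{-4/7},&d=2,\\ \bar n^{-2/(d+1)},&d\ge3.\end{cases}$$
*Then $R_{n,2}(\mathbb T_k)\ge c'\rho_n$. For every $f\in F_{\mathbb T_k}$, the silhouette (2.1) satisfies*
$$E^*\|f_n-f\|_2^2\le\begin{cases}c\rho_n,&d\ne3,\\ c\rho_n\log(2\bar n),&d=3.\end{cases}$$

Taking square roots gives the $L_1$-rates $n^{-2/7}$, $n^{-1/4}(\log n)^{1/2}$ and $n^{-1/(d+1)}$ for $d=2$, $d=3$ and $d\ge4$. These are the exponents obtained in [18] for convex clusters. No assumption on flat parts of $f$ is needed. For $d\ge3$, the estimator (2.2) has a better $L_1$-bound.

**Theorem 3.3:**

(a) *For every class $\mathbb C$ with $N_I(\varepsilon,\mathbb C)<\infty$ and every $f\in F_{\mathbb C}$,*
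$$E\|f_{n,\varepsilon}-f\|_1\le c\left[\varepsilon+\left(\frac{\log(2N_I(\varepsilon,\mathbb C))}{n}\right)^{1/3}\right].$$

(b) *For $\bar n\ge1$,*
$$c'\,\bar n^{-2/(d+5)}\le R_{n,1}(\mathbb T_k)\le c\,\bar n^{-2/(d+5)}.$$
*The upper bound is attained by (2.2) with $\varepsilon=\bar n^{-2/(d+5)}$.*

A bound of the form (a) can also be obtained for the minimum distance estimator of Yatracos [23]. The substance of the upper bound in (b) is Theorem 3.1.

*Sections by lines only:*

Let $\mathbb L_k$ be the class of sets that meet every line in at most $k$ intervals. These are called $k$-convex in [1].

**Theorem 3.4:** *For fixed $k$, $R_{n,1}(\mathbb L_k)=O(n^{-1/(d+2)})$. Conversely, for every $\delta>0$ there are $k$ and $c_\delta>0$, depending only on $d$ and $\delta$, such that*
$$R_{n,1}(\mathbb L_k)\ge c_\delta\,n^{-(1+\delta)/(d+2)}\quad\text{for all }n.$$

Since $1/(d+2)<2/(d+5)$, counting crossings cannot replace counting turning points.

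## 4. Concluding Remarks

◆ *Empirical processes:* Let $F$ have a bounded density on $\Omega$. By (3.1), $\mathbb T_k$ is a Glivenko–Cantelli class for $F$. For $d=2$ it is a Donsker class, by the bracketing central limit theorem [11].

◆ *Sharpness of the curvature condition:* Consider the smooth bodies with $\int_{\partial C}(1+\max_i|\kappa_i|^p)\le k$. For $p\ge d-1$ they satisfy $K(C)\le ck$, so the bound (3.1) holds for them. This includes the critical exponent, which for $d=3$ corresponds to bounded area and bounded bending energy.

For $0<p<d-1$, no finite family of brackets of width less than 1 covers them. To see this, pick a point of $\Omega\setminus U$ for each bracket with $|L|=0$. A union of sufficiently small balls around these points satisfies the curvature bound and lies in none of the brackets.

◆ *What is not proved:* The estimators use $k$ and $M$, and we give no efficient algorithm for computing them. Theorem 3.2 leaves a logarithmic gap for $d=3$. We do not decide whether (2.1) attains the optimal $L_1$-rate for $d\ge3$.

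## 5. Proofs

**Proof of Proposition 2.2:** (a) Affine maps preserve turning points and null sets of pairs $(E,u)$. On a transversal section of a smooth convex hypersurface, every turning point is a global maximum or minimum. Hence there are at most two for almost every $(E,u)$.

If $C$ is convex and $X$ is finite, a smooth convex body slightly larger than $\operatorname{conv}(C\cap X)$ has the same trace on $X$ as $C$. Conversely, a non-convex smooth body has two interior points with an exterior point between them. So an open set of lines meets its boundary at least four times. Failure of convexity is witnessed by three points, and the description of $\mathbb T_1$ follows. For $d=1$, failure to be a union of at most $k$ intervals is witnessed in the same way by $2k+1$ points.

(b) For a regular value $\lambda>0$, $\Gamma(\lambda)$ is a smooth body. Its sets of turning points form a family definable in the real exponential field. The parameters are $\lambda$, $E$, $u$ and those of the mixture. This structure is o-minimal [22], so the finite members of the family have bounded cardinality [9, Chapter 3]. Every other cluster is a decreasing limit of clusters at regular values.

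(c) The Hessian at the saddle point $x_0$ has two eigenvalues of one sign and one of the other sign. Let $e$ be an eigenvector for one of the former. At $x_0+se$, for small $s\neq0$, the gradient is almost parallel to $e$, and the Hessian is indefinite on its orthogonal complement. So some contour has an open piece with principal curvatures of both signs.

The boundary of a set built from finitely many convex sets lies in the union of their boundaries. By Baire's theorem, one of these would contain an open part of the piece. That part would have supporting hyperplanes, which is impossible. □

**Proof of Theorem 3.1, upper bound:** Let $B^*$ be the ball of radius $2d^2$ about the origin. For a smooth body $C$ put
$$\tau(C)=\sum_{j=1}^d\iint\#\{\text{turning points of }(E,u)\text{ in }B^*\}\;\sigma(du)\,\mu_j(dE).$$
The lemmas used in this proof are proved at the end of the section.

**Lemma 5.1:** *If $C$ has at most $k$ turns or satisfies (1.1), then $\tau(C)\le ck$.*

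We shall prove the following statement.

**(5.1)** *For $t\ge1$ and $h=2^{-J}$, $J=0,1,\dots$, the smooth bodies with $\tau(C)\le t$ are covered by $\exp(cth^{1-d})$ brackets of width at most $cth^2$.*

With $t=ck$ and $h$ of order $(\varepsilon/k)^{1/2}$, this gives (3.1) for smooth bodies. The same brackets cover $\mathbb T_k$. Indeed, if a set lies in none of finitely many brackets, finitely many points witness this, and every set with the same trace on these points also lies in none.

*Step 1: a random grid.* Fix $C$ with $\tau(C)\le t$. Let $g(x)=O(x+z)$, where $O$ is a uniform orthogonal matrix and $z$ is independent and uniform on $[0,1]^d$. The *cubes of generation $l\ge0$* are the images under $g$ of the closed dyadic cubes of side $h_l=2^{-l}$ in $[-d,d]^d$. They cover $\Omega$ and lie in $B^*$. The affine hulls of their faces are the *grid flats* of generation $l$. A vector $Os$ with $s\in\{-1,0,1\}^d$ is called *special*.

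The direction space $V$ of a grid flat is uniformly distributed. Given $V$, the projection on $V$ of a special vector is either zero or has uniform direction. Given $O$, the shifts along $V$ and along $V^\perp$ are independent and uniform modulo the grid. Therefore the following hold almost surely.

- **(G1)** No grid vertex lies on $S$, and all grid flats of positive dimension are transversal to $S$.
- **(G2)** Let $E$ be a grid flat of dimension at least 2, and let $u$ be special and not orthogonal to $E$. Then the turning points of $(E,u)$ are nondegenerate and lie in no smaller grid flat contained in $E$.

The same facts give
$$E\sum_{E'}\#\{\text{turning points of }(E',u)\text{ in }B^*\}\le cth_l^{j-d},\tag{5.2}$$
where $E'$ runs over the $j$-dimensional grid flats of generation $l$. Here $u$ may be an independent uniform direction. It may also be a special vector, if the flats orthogonal to it are omitted.

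*Step 2: patches.* A *patch* of generation $l$ is a connected component $\Sigma$ of $S\cap Q$, where $Q$ is a specified cube of generation $l$. Its *children* are the components of its intersections with the $2^d$ subcubes of $Q$. They are patches of generation $l+1$. The points of $\Sigma$ on edges of $Q$ are its *corners*.

Let $a_1(\Sigma)$ be the number of corners. For $j\ge2$ put
$$a_j(\Sigma)=\sum_G\sigma\{u:(\operatorname{aff}G,u)\text{ has a turning point in }\Sigma\cap G\},$$
where $G$ runs over the closed $j$-faces of $Q$. Let $\beta(\Sigma)$ be the number of triples $(E,u,x)$ in which $E$ is a grid flat of generation $l+1$ and dimension at least 2, $u$ is special and not orthogonal to $E$, and $x\in\Sigma$ is a turning point of $(E,u)$.

**Lemma 5.2:** *Under (G1), $\;|\operatorname{conv}\Sigma|\le ch_l^d\sum_{j=2}^da_j(\Sigma)^{1/(j-1)}$.*

**Lemma 5.3:** *Under (G1) and (G2), $\Sigma$ has at most $c(1+\beta(\Sigma))$ children.*

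Define the weight
$$w(\Sigma)=1+h_l^{-(d+1)}|\operatorname{conv}\Sigma|\le2/h_l.$$
If $\Sigma$ has no corner, every linear function attains its maximum over $\Sigma$ at a turning point on a face of dimension at least 2. Hence $\sum_{j=1}^da_j\ge1$ for every patch. Also $h_l^{-1}a_j^{1/(j-1)}\le1+h_l^{1-j}a_j$ for $j\geq2$. So Lemma 5.2 gives
$$w(\Sigma)\le c\sum_{j=1}^dh_l^{1-j}a_j(\Sigma).$$

A point lies in at most $2^d$ patches of one generation. By (5.2), the expected sum of $w$ over generation $l$ is therefore at most $cth_l^{1-d}$, and that of $\beta$ is at most $cth_l^{2-d}$. Summing a geometric series, we can fix a grid that satisfies (G1), (G2) and
$$\sum_{l=0}^J\ \sum_{\Sigma\text{ of generation }l}\big(w(\Sigma)+\beta(\Sigma)/h_l\big)\le cth^{1-d}.\tag{5.3}$$

*Step 3: a description of $C$.* We use the following fact.

**Lemma 5.4:** *For each nondegenerate simplex $\Delta$ and each integer $m\ge1$ there is a family $\mathcal D(\Delta,m)$ of at most $(cm)^{d(d+1)}$ nondegenerate simplices with this property: every nonempty compact convex $A\subset\Delta$ lies in a member of volume at most $c(|A|+|\Delta|/m)$.*

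We describe $C$ by a binary string in three parts, which can be read sequentially.

(i) *The grid.* Record a motion $\tilde g$, from a fixed finite net, such that $\|g^{-1}x-\tilde g^{-1}x\|\le h^3$ on $\Omega$. This takes $c(1+J)$ bits.

(ii) *The patches.* The patches of generations $0,\dots,J$ form a tree once a root is added above generation 0. Assign to the root a fixed simplex containing $B^*$. Suppose that the parent of a patch $\Sigma$ of generation $l$ has been assigned the simplex $\Delta$. Put $m=\lceil|\Delta|h_l^{-(d+1)}\rceil$. By Lemma 5.4 we can choose $\Delta_\Sigma\in\mathcal D(\Delta,m)$ with
$$\Sigma\subset\Delta_\Sigma,\qquad|\Delta_\Sigma|\le ch_l^{d+1}w(\Sigma).\tag{5.4}$$
The constant here is that of the lemma, so it does not grow with $l$.

For each node above generation $J$, record the number of its children in unary. For each child, record the position of its cube within the parent cube, or within the grid for generation 0. Record also the index of its simplex in $\mathcal D(\Delta,m)$. At that stage the reader knows $\Delta$, and hence $m$.

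Each child of the root costs $c$ bits. For the children of a patch $\Sigma$, (5.4) gives $m\le cw(\Sigma)$. Each of them thus costs at most $c(1+\log w(\Sigma))\le cw(\Sigma)$ bits. By Lemma 5.3 their total cost is at most
$$c(1+\beta(\Sigma))w(\Sigma)\le c\big(w(\Sigma)+\beta(\Sigma)/h_l\big).$$

(iii) *Inside and outside.* Let $Q$ be a cube of generation $J$, and let $A,A'\subset Q$ be disjoint compact sets. Since $H^1(Q;\mathbf Z_2)=0$, the Mayer–Vietoris sequence shows that every locally constant $\mathbf Z_2$-valued function on $Q\setminus(A\cup A')$ is a sum of locally constant functions on $Q\setminus A$ and on $Q\setminus A'$. By induction,
$$\mathbb 1_C=\text{const}+\sum_\Sigma s_\Sigma\pmod 2\quad\text{on }Q\setminus S.\tag{5.5}$$
Here $\Sigma$ runs over the patches of $Q$, and $s_\Sigma$ is locally constant on $Q\setminus\Sigma$.

The complement of $\Delta_\Sigma$ is the union of $d+1$ open half-spaces. Each meets $Q$ in a convex set that avoids $\Sigma$, so $s_\Sigma$ is constant on it. Record these $d+1$ values, using 0 for an empty intersection. Record also the values of $s_\Sigma$ at the vertices of $Q$. Finally, record $\mathbb 1_C$ at one fixed vertex of the grid.

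By (5.3), the whole string has length at most $cth^{1-d}$.

*Step 4: the brackets.* Let $W$ be the union of the simplices of generation $J$ and of the closed $h^3$-neighbourhoods of the hyperplanes of the mesh-$h$ grid of $\tilde g$. The string determines $W$. By (5.3) and (5.4), $|W\cap\Omega|\le cth^2$.

By (5.5), passing from cube to cube, the string determines $\mathbb 1_C$ at all grid vertices, indexed by their grid coordinates. Now let $x\in\Omega\setminus W$. The motion $\tilde g$ determines the index of the cube $Q$ containing $x$. For each patch $\Sigma$ of $Q$, the point $x$ lies in a known half-space outside $\Delta_\Sigma$, so $s_\Sigma(x)$ is known. Hence (5.5) determines $\mathbb 1_C(x)$.

All bodies with the same string therefore agree on $\Omega\setminus W$. They lie in one bracket of width at most $cth^2$, which proves (5.1). □

*Existence of $\Gamma_n(\lambda)$.* By (3.1), $C\cap\Omega$ is Lebesgue measurable for every $C\in\mathbb T_k$. In a finite cover by brackets of width at most $\varepsilon$, the brackets not containing $C$ form a closed set for pointwise convergence. So all members of $\mathbb T_k$ near $C$ share a bracket with $C$. Thus $C\mapsto|C\cap\Omega|$ is continuous on $\mathbb T_k$. So is $C\mapsto F_n(C)$, and a maximizer exists by compactness.

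**Proof of Theorems 3.2 and 3.3, upper bounds:** Put $D_n=F_n-F$. For $N$ pairs $(A_i,A_i')$ of Borel sets and $0<\eta\le M$,
$$E\max_i\big[D_n(A_i)-D_n(A_i')-\eta|A_i\Delta A_i'|\big]\le\frac{M\log N}{n\eta}.\tag{5.6}$$
Indeed, let $\xi_i$ be the expression in square brackets and put $s=\eta/M$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $Ee^{ns\xi_i}\le1$. Now sum over $i$ and apply Jensen's inequality.

As in [18, (5.3)], put $\phi(\lambda)=|\{x\in\Omega:|f(x)-\lambda|<\eta\}|$. For measurable $A\subset\Omega$,
$$\eta|A|\le\int_A|f-\lambda|+\eta\phi(\lambda),\qquad\int_0^M\phi(\lambda)\,d\lambda\le2\eta.\tag{5.7}$$

*The silhouette.* Let $e(\lambda)=\int_{\Gamma_n(\lambda)\Delta\Gamma(\lambda)}|f-\lambda|$. Suppose that $|f_n(x)-f(x)|=a$. Then the levels $\lambda$ with $x\in\Gamma_n(\lambda)\Delta\Gamma(\lambda)$ include a set of measure $a$ lying on one side of $f(x)$. The integral of $|f(x)-\lambda|$ over that set is at least $a^2/2$. Hence
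$$\|f_n-f\|_2^2\le2\int_0^Me(\lambda)\,d\lambda.\tag{5.8}$$
The maximizing property gives $e(\lambda)\le D_n(\Gamma_n(\lambda))-D_n(\Gamma(\lambda))$.

Put $r=(d-1)/2$, $\eta=\bar n^{-1/(3+r)}$ and $\varepsilon_*=\bar n^{-1/(1+r)}\le\eta$. Let $\varepsilon_i=2^{-i}\eta$, and choose $J$ with $\varepsilon_*\le\varepsilon_J<2\varepsilon_*$. For each $i\le J$, fix a minimal cover of $\mathbb T_k$ by brackets of width at most $\varepsilon_i$. Let $U_i$ be the upper set of a bracket in it that contains $\Gamma_n(\lambda)$. Then
$$e(\lambda)\le M\varepsilon_J+\sum_{i<J}\big[D_n(U_{i+1})-D_n(U_i)\big]+D_n(U_0)-D_n(\Gamma(\lambda)).$$

We have $|U_i\Delta U_{i+1}|\le2\varepsilon_i$. Let $Y_i$ be the maximum of the $i$th summand over all pairs of upper sets with this property. Apply (3.1) and (5.6), with $(\bar n\varepsilon_i^{1+r})^{-1/2}\le1$ in place of $\eta$. This gives
$$EY_i\le c(\varepsilon_i^{1-r}/\bar n)^{1/2}.$$

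In the same way, $D_n(U_0)-D_n(\Gamma(\lambda))\le\frac\eta2|U_0\Delta\Gamma(\lambda)|+Y(\lambda)$, where $EY(\lambda)\le c\eta^{-r-1}/\bar n=c\eta^2$. By (5.7),
$$\eta|U_0\Delta\Gamma(\lambda)|\le\eta^2+e(\lambda)+\eta\phi(\lambda).$$
Move $e(\lambda)/2$ to the left, integrate over $\lambda$, and use (5.8):
$$E^*\|f_n-f\|_2^2\le c\Big[\eta^2+\varepsilon_*+\sum_{i<J}(\varepsilon_i^{1-r}/\bar n)^{1/2}\Big].$$
The right side is at most $c\eta^2$ for $r<1$, at most $c\bar n^{-1/2}\log(2\bar n)$ for $r=1$, and at most $c\varepsilon_*$ for $r>1$. This is the upper bound of Theorem 3.2.

*The bracket silhouette.* Let $N=N_I(\varepsilon,\mathbb C)$ and $0<\eta\le1$. Fix $\lambda$ and a bracket $b^*=(L^*,U^*)$ containing $\Gamma(\lambda)$. For $b=(L,U)$ put $A_b=(L^*\setminus U)\cup(L\setminus U^*)$. We have $f\ge\lambda$ on the first part and $f<\lambda$ on the second. Hence $ET_\lambda(b,b^*)=\int_{A_b}|f-\lambda|$. By (5.6) and (5.7), simultaneously for all $b$,
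$$T_\lambda(b,b^*)\ge\tfrac\eta2|A_b|-\eta\phi(\lambda)-Y,\qquad EY\le\frac{2M\log N}{n\eta}.$$

Since $T_\lambda$ is antisymmetric, the selected bracket $\hat b$ satisfies
$$T_\lambda(\hat b,b^*)\le\max_bT_\lambda(b^*,b)\le\eta\phi(\lambda)+Y.$$
Therefore
$$|\hat L_\lambda\Delta\Gamma(\lambda)|\le2\varepsilon+|A_{\hat b}|\le2\varepsilon+4\phi(\lambda)+4Y/\eta.$$
Integration over $\lambda$ gives
$$E\|f_{n,\varepsilon}-f\|_1\le2M\varepsilon+8\eta+\frac{8M^2\log N}{n\eta^2}.$$
Take $\eta=(\log(2N)/n)^{1/3}$. If this exceeds 1, use instead that the loss is at most $M$. This proves Theorem 3.3(a), and (3.1) then gives the upper bound in (b). □

**Proof of Theorems 3.1, 3.2 and 3.3, lower bounds:** We use Assouad's lemma in the following form (see [21, Section 2.7]). Let densities $f_\omega$ be indexed by bits attached to disjoint cells, with $f_\omega$ depending on each cell only on that cell's bit. Suppose that flipping one bit changes the law of the sample by Kullback–Leibler divergence at most $c$. Then, for $p=1,2$, the minimax $\|\cdot\|_p^p$-risk is at least $c'$ times the sum over the cells of the $\|\cdot\|_p^p$-size of a flip.

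On the ball $\|x\|\le\frac12$ use the coordinates $v=\|2x\|^d$ and $\xi=x/\|x\|$. Lebesgue measure is a constant multiple of $dv\,\sigma(d\xi)$. Let $q$ be the largest odd integer not exceeding $k$. Take an integer $m\ge1$ and $h>0$ with $qmh^2\le\frac14$.

Let $\psi=2$ on $[0,\frac12]$. After that, let $\psi$ run linearly down to 1 and up to 2 in turn, in $q$ ramps of length $mh^2$, and then stay at 1. Divide the ramps into $qm$ intervals $I$ of length $h^2$. Let $\varphi_I$ be a fixed nonzero smooth bump supported in $(0,1)$, moved to $I$ by an affine change of variable.

Choose at least $c'h^{1-d}$ disjoint spherical caps $Z$ of radius $h$. On each, choose a smooth function $\gamma_Z$ supported in $Z$, with derivatives of order $i=0,1,2$ bounded by $ch^{-i}$, and with
$$\int\gamma_Z\,d\sigma=0,\qquad\int|\gamma_Z|\,d\sigma\ge c'h^{d-1}.$$
For bits $\omega_{I,Z}\in\{0,1\}$ put
$$v_\omega(s,\xi)=s+ah^2\sum_{I,Z}\omega_{I,Z}\,\varphi_I(s)\gamma_Z(\xi).$$
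For small $a=a(d)$, the map $v_\omega(\cdot,\xi)$ is an increasing bijection of each $I$. Moreover, each hypersurface $\{v=v_\omega(s,\xi)\}$ is convex, since it is a sphere or is $C^2$-close to a sphere of radius between $\frac14$ and $\frac12$.

Give $f_\omega$ the value $\psi(s)/z_0$ on this hypersurface, and the value $1/z_0$ on the part of $\Omega$ outside the ball. The volume enclosed by the hypersurface does not depend on $\omega$. So one constant $z_0\in[1,2]$ makes every $f_\omega$ a density, and $\frac12\le f_\omega\le2$. Each cluster is empty, or is $\Omega$, or is bounded by $q$ disjoint convex hypersurfaces, or is a decreasing limit of such sets. Thus $f_\omega\in F_{\mathbb T_k}$.

A flip changes $f_\omega$ only on the cell $I\times Z$, whose volume is of order $h^{d+1}$. The change is at most $1/m$ pointwise. Since $|\psi'|=1/(mh^2)$ on $I$, its $L_1$-norm is at least $c'h^{d+1}/m$. By the Cauchy–Schwarz inequality, its squared $L_2$-norm is at least $c'h^{d+1}/m^2$. The divergence is at most $cnh^{d+1}/m^2$. Hence
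$$R_{n,p}(\mathbb T_k)\ge c'qh^2m^{1-p}\qquad\text{whenever }nh^{d+1}\le m^2.$$

The choice $m=\lceil(n/q^{(d+1)/2})^{2/(d+5)}\rceil$, $h^2=1/(4qm)$ gives the bound $c'\bar n^{-2p/(d+5)}$. The choice $m=1$, $h^2=\frac14n^{-2/(d+1)}$ gives $c'\bar n^{-2/(d+1)}$. These yield the lower bounds of Theorems 3.2 and 3.3.

For Theorem 3.1, take $M=2$ and compare the first bound, for $p=1$, with Theorem 3.3(a). Let $n=\lfloor c_1k^{(d+1)/2}\varepsilon^{-(d+5)/2}\rfloor$. Choose $c_1=c_1(d)$ so small that the lower bound is at least twice the term $c\varepsilon$ in Theorem 3.3(a). For $\varepsilon\le\varepsilon_0(d)$ we have $\bar n\ge1$, and it follows that $\log(2N_I(\varepsilon,\mathbb T_k))\ge n\varepsilon^3$. After decreasing $\varepsilon_0$ if necessary, this is the asserted bound. □

**Proof of Theorem 3.4:** Extend $f\in F_{\mathbb L_k}$ by zero. Integration over levels and lines gives $\int|f(x+y)-f(x)|\,dx\le2kM\|y\|$. A histogram with mesh $h$ thus has risk at most $c(kh+(nh^d)^{-1/2})$, which gives the upper bound.

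*Construction.* Let $\ell(x)=\sum_ix_i$. Let $\chi$ be an even tensor product $C^1$-spline that equals 1 on $\frac12\Omega$ and vanishes off $\Omega$. Put $\psi(x)=\chi(x)\sum_i(a_i-1)x_i$. Here $1<a_1<\dots<a_d\le\frac32$ are so close to 1 that $|\partial_i\psi|\le\frac12$.

For an integer $R\ge1$ let $r=1/(4R)$, $m=R^d$ and $D=r\operatorname{diag}(1/a_i)$. Choose $m$ points $z$ such that the boxes $z+2D\Omega$ are disjoint and lie in $\frac12\Omega$. The boxes of generation $j$ are the images $P=z_P+D^j\Omega$ of $\Omega$ under $j$-fold compositions of the maps $x\mapsto z+Dx$. Define
$$\psi_P(x)=r^j\psi(D^{-j}(x-z_P)),\qquad g_j=\ell+\sum_{\operatorname{gen}P<j}\psi_P,\qquad g_\omega=g_J+\sum_{\operatorname{gen}P=J}\omega_P\psi_P,$$
with $\omega_P\in\{0,1\}$.

By induction, $g_j$ is affine with gradient $(a_i^j)_i$ on each doubled box $z_P+2D^j\Omega$. Hence
$$\tfrac12a_i^l\le\partial_ig_\omega(x)\le\tfrac32a_i^l,\tag{5.9}$$
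where $l\le J$ is the last generation with a box containing $x$. The same holds for $g_j$, $j\geq1$, with $l$ the last such generation below $j$.

On a box of generation $j$, both $g_j$ and $g_\omega$ increase in every coordinate, and they agree on its boundary. So they have the same range there, an interval of length $dr^j$. Since $\psi$ is odd, $f_\omega=1+g_\omega/d$ is a density on $\Omega$ with values in $[\frac12,\frac32]$.

*Intersections with a line.* Fix a level $\lambda$ and a line with direction $v$. Say that $i$ dominates generation $j$ if $|v_i|a_i^j>4\sum_{i'\ne i}|v_{i'}|a_{i'}^j$. By convexity in $j$, the generations dominated by $i$ form an interval. In an undominated generation, the two largest terms are within a factor $4d$ of each other. The $a_i$ are distinct, so this happens for at most $c$ generations. Thus $\{0,\dots,J\}$ splits into at most $c$ blocks, each of which is a singleton or an interval dominated by one index.

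Let $K_j$ be the largest number of intervals that $\{g_\omega\ge\lambda\}$ cuts from the line inside a box of generation $j$, and put $K_{J+1}=0$. Inside such a box but outside its $m$ sub-boxes, $g_\omega$ agrees with a spline of bounded degree with boundedly many pieces. Therefore $K_j\le cm(1+K_{j+1})$.

Now let $i$ dominate the block $[j,j')$. If $j'=J+1$, then (5.9) shows that $g_\omega$ is monotone along the line inside the box, so $K_j\le1$. Otherwise $g_{j'}$ is strictly monotone there, with derivative at least $\frac18|v_i|a_i^l$ in absolute value.

In the second case, call a sub-box of generation $j'$ *active* if it meets the line and its range contains $\lambda$. Outside the active boxes, $\{g_\omega\ge\lambda\}$ and $\{g_{j'}\ge\lambda\}$ agree on the line. The line stays in each doubled active box for a parameter length of at least $r^{j'}/(3|v_i|a_i^{j'-1})$. On that segment $g_{j'}$ changes by at least $r^{j'}/24$ and stays within $2dr^{j'}$ of $\lambda$. The doubled boxes are disjoint, so at most $96d$ boxes are active. Hence $K_j\le c(1+K_{j'})$.

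It follows that $K_0\le(cm)^c$. Thus $f_\omega\in F_{\mathbb L_k}$ for a $k$ that depends only on $d$ and $R$.

*The risk.* There are $m^J$ bits. A flip has $L_1$-size $c(r\det D)^J$ and divergence at most $cnr^{(d+2)J}$. Let $J$ be the least integer with $nr^{(d+2)J}\le1$. Since $m\det D\ge6^{-d}$, Assouad's lemma gives $R_{n,1}(\mathbb L_k)\ge c'(6^{-d}r)^J$. It remains to choose $R$ so large that $r^\delta\le6^{-d}$. □

### Proofs of the lemmas of Section 5

**Proof of Lemma 5.1:** The flats meeting $B^*$ have finite $\mu_j$-measure, which proves the first assertion.

For the second, let $E=y+V$ be a transversal $j$-flat. By the area formula for the Gauss map, the mean number of turning points is a constant times $\int_{S\cap E}|K_E|$. Here $K_E$ is the Gauss–Kronecker curvature of the section, with $K_E=1$ for $j=1$.

Let $s$ be the length of the projection on $V$ of the unit normal of $S$ at $x$. The second fundamental form of the section is $1/s$ times a restriction of that of $S$. Hence $|K_E|\le s^{1-j}\prod_i(1+|\kappa_i|)$. The coarea factor of the projection $S\to V^\perp$ is $s$. So the $j$th term of $\tau(C)$ is at most $cK(C)\,Es^{2-j}$, with the expectation taken over $V$. This is finite because $P(s\le y)\le cy^j$. □

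The next two proofs use a Morse inequality. By (G1), a patch $\Sigma$ is a compact connected manifold with corners. Near a point in the relative interior of a $j$-face of $Q$, it is diffeomorphic to $\mathbf R^{j-1}\times[0,\infty)^{d-j}$.

We use the following standard theorem ([13], [15]). Let a smooth function on a compact manifold with corners have only nondegenerate critical points on each open face. Suppose that at each such point its inward derivatives along the adjacent faces of one higher dimension are nonzero. Then the manifold has the homotopy type of a CW complex with one cell for each critical point at which all these derivatives are negative. The dimension of the cell is the number of positive eigenvalues of the Hessian along the face.

Let $Z(\Sigma,u)$ count the pairs $(G,x)$ in which $G$ is a closed face of $Q$ of dimension at least 2 and $x\in\Sigma\cap G$ is a turning point of $(\operatorname{aff}G,u)$. Suppose that each such $x$ is nondegenerate and lies in the relative interior of $G$. Then the theorem applies to $x\mapsto u\cdot x$, since a vanishing inward derivative would give a turning point on the relative boundary of a face.

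The 0-cells correspond to the local maxima. Corners of $\Sigma$ are faces of dimension 0 and give no 1-cells. As $\Sigma$ is connected,
$$\#\{\text{local maxima of }u\text{ on }\Sigma\}\le1+Z(\Sigma,u).\tag{5.10}$$

**Proof of Lemma 5.2:** Call $u\in\mathbf R^d$ *regular* if $Z(\Sigma,u)=0$. By (5.10), a regular vector has exactly one local maximum on $\Sigma$. This point is a corner, and it is the global maximum.

*Regular vectors are dense at a scale given by the $a_j$.* Let $G$ be a $j$-face, $j\ge2$, with direction space $V$. The vectors having a turning point in $\Sigma\cap G$ form a set $A\times V^\perp$, where $A$ is a cone in $V$ of spherical measure at most $a_j$. Let $0<\theta\le1$. In polar coordinates, $A$ meets a ball of $V$ with radius $\theta$ and centre of norm at most 2 in a set of $j$-volume at most $ca_j\theta$. So $A\times V^\perp$ occupies a fraction at most $ca_j\theta^{1-j}$ of any such ball in $\mathbf R^d$. Summing over $G$ shows that if
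$$c_2\sum_{j=2}^da_j^{1/(j-1)}<\theta\le1,\tag{5.11}$$
with $c_2=c_2(d)$ large enough, then every vector of norm at most 2 is within $\theta$ of a regular vector.

*Such density forces flatness.* Assume (5.11). Since a regular vector exists, $\Sigma$ has corners. Their convex hull has at most two vertices on each edge of $Q$, hence at most $d2^d$ vertices. The normal cones at these vertices cover $\mathbf R^d$. So one of them, at a corner $p$ say, occupies at least a fraction $1/(d2^d)$ of the unit ball. By convexity it contains a ball $B(v,\gamma)$ inside the unit ball, with $\gamma=\gamma(d)>0$.

Assume also that $\theta\le\gamma/4$. The tangent cone of $\Sigma$ at $p$ is spanned by unit vectors $t_1,\dots,t_{d-1}$, all orthogonal to the unit normal $\nu$ of $S$ at $p$. Choose a regular $u_i$ within $\theta$ of $v+\frac34\gamma t_i$. Then $u_i\in B(v,\gamma)$, so $p$ maximizes $u_i$ among the corners, and therefore on $\Sigma$. Thus $u_i\cdot t_i\le0$, which implies
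$$v\cdot t_i\le-\gamma/2\qquad(i=1,\dots,d-1).$$

Next choose regular vectors $u_\pm$ within $\theta$ of $\pm\nu+4\theta v/\gamma$. They satisfy $u_\pm\cdot t_i\le-2\theta+\theta<0$ for all $i$. So $p$ is a local maximum of both, and hence the global maximum of both. For all $x\in\Sigma$ it follows that
$$|\nu\cdot(x-p)|\le(1+4/\gamma)\,\theta\,\|x-p\|\le c\theta h_l.$$
Thus $|\operatorname{conv}\Sigma|\le c\theta h_l^d$. Let $\theta$ decrease to the left side of (5.11). If that side is at least $\gamma/4$, the lemma follows instead from $|\operatorname{conv}\Sigma|\le h_l^d$. □

**Proof of Lemma 5.3:** Write $\beta=\beta(\Sigma)$. Each edge of $Q$ is the set on which a special vector $u$ with exactly one zero grid coordinate is maximal over $Q$. This vector is not orthogonal to any face of dimension at least 2. Every corner on the edge is a local maximum of $u$ on $\Sigma$. By (G2) and (5.10), the edge carries at most $1+\beta$ corners.

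Now consider a grid line $\ell$ of generation $l+1$ that meets $Q$. Each of its $d-1$ fixed coordinates takes an end value or the middle value for $Q$. We show that $\#(\Sigma\cap\ell)\le c(1+\beta)$, by induction on the number of middle values. The case of no middle value has just been treated.

Otherwise, let one coordinate with a middle value vary. This gives a grid plane $E\supset\ell$. The four sides of the square $E\cap Q$ lie on lines with fewer middle values. By (G1), $\Sigma\cap E$ consists of closed curves and of arcs ending on these sides. By induction there are at most $c(1+\beta)$ arcs.

By Rolle's theorem, between two successive visits of a curve or arc to $\ell$ there is a critical point of the freed coordinate. It is a turning point for a special vector and is counted in $\beta$. So $\#(\Sigma\cap\ell)$ is at most $\beta$ plus the number of arcs, which completes the induction.

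Finally, take a child that meets none of these lines. On it, the special vector $O(1,\dots,1)$ attains its maximum at a turning point counted in $\beta$. There are at most $c$ lines, and each point belongs to at most $2^d$ children. The assertion follows. □

**Proof of Lemma 5.4:** After an affine map, $\Delta$ is the standard simplex. Put $B=[-1/m,1/m]^d$. By monotonicity of mixed volumes, $|A+2B|\le|A|+c/m$.

Take a simplex of maximal volume in $A+2B$ and dilate it by the factor $-d$ about its centroid. By maximality, the dilated simplex contains $A+2B$. Its volume is at most $d^d|A+2B|$, and its vertices lie in $[-c,c]^d$.

Round the vertices to $m^{-1}\mathbf Z^d$. Each moves by a vector in $B$. Comparison of support functions shows that the new simplex contains $A+B$, so it is nondegenerate. Its volume has changed by at most $c/m$. There are at most $(cm)^{d(d+1)}$ simplices with such vertices, and we take the nondegenerate ones as $\mathcal D(\Delta,m)$. □
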